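# How Many Clusters Does a Variance Constraint Choose?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Constraint-Driven Clustering (CDC) minimizes the sum of squared distances subject to a minimum size $Sig$ and a minimum variance $V$ for every cluster. It leaves the number of clusters to these constraints, and we ask which number they choose. We study the exact optimum, with means as representatives, on $n$ independent points from a bounded density with bounded support in $\mathbb R^d$. The threshold $V>0$ is fixed below the variance $\sigma^2$ of the distribution, and $Sig=o(n)$. We prove that, almost surely, the optimal cost is $nV+e^{-(\theta+o(1))n}$, where $\theta>0$ is the maximum of an entropy per cluster. The number of clusters eventually lies in the finite set of values that attain this maximum. For every such density, if $V$ is close enough to $\sigma^2$, the optimum eventually has exactly three clusters. For the uniform distribution on the unit square this holds whenever $\frac{11}{12}\sigma^2\le V<\sigma^2$, while for small $V$ the number lies between $1/(6V)$ and $1/V$. In the same model, optimal clusters interleave in space, and one insertion changes the optimum at a linear number of points.

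**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining

**General Terms:** Theory

**Keywords:** Constraints, Clustering, Number of clusters, Entropy

## 1. INTRODUCTION

The number of clusters can be supplied by the user or derived from the application. Ge, Ester, Jin and Davidson [10] take the second route. In their Constraint-Driven Clustering model, the user gives lower bounds on the size and the variance of a cluster, and the optimization settles how many clusters there are.

For the size constraint alone, the outcome is understood. Some optimal solution has all cluster sizes between $Sig$ and $2Sig-1$ [8, 10], so it has between $n/(2Sig)$ and $n/Sig$ clusters. The variance constraint is the distinctive feature of the model, and we know of no corresponding result for it. The two applications proposed in [10] show why one is wanted.

**Sensor Networks.** Each cluster receives a master node. For randomly deployed sensors, a planner would like to know how many masters the model calls for, and whether each serves a region of its own.

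**Privacy Preservation.** One summary is published per cluster. A publisher would like to know whether a larger database yields more summaries, and whether the groups survive the arrival of a new record.

In this paper we determine what the variance constraint chooses on a large random sample. The following informal count suggests the answer. Every feasible clustering costs at least $nV$, so the only thing to optimize is how precisely the cluster variances can be made equal to $V$. Suppose that $e^{Hn}$ partitions into $k$ clusters have all variances roughly equal to $V$. Each meets all $k$ targets to precision $\delta$ with probability about $\delta^k$. The best precision should therefore be about $e^{-Hn/k}$, and the winning $k$ should maximize the *entropy per cluster* $H/k$.

When $V$ is close to the variance of the distribution, $H$ is close to $\ln k$, and $(\ln k)/k$ is largest at $k=3$. The count needs one correction, since every subfamily of clusters must have enough entropy of its own. We prove that the corrected count gives the exact exponent.

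Our contributions concern exact optima on independent samples from a bounded density with bounded support, with $0<V<\sigma^2$ fixed and $Sig=o(n)$. They hold almost surely as $n\to\infty$.

(1) We determine the exponential rate at which the optimal cost approaches $nV$, by a variational formula valid in every dimension.

(2) We show that the number of clusters eventually lies in a finite set given by the same formula. In particular, it does not grow with $n$.

(3) We show that this number is exactly three when $V$ is close enough to $\sigma^2$, whatever the density. We also give explicit results for the uniform distribution on a square.

(4) We show that optimal clusters interleave in space and are unstable under a single insertion.

Section 2 reviews related work. Section 3 states the main theorem and proves that entropy is necessary. Section 4 gives the matching construction. Section 5 evaluates the formula, and Section 6 concludes.

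## 2. RELATED WORK

**Cluster-level Constraints.** Ge et al. [10] introduced CDC, proved it NP-hard, and proposed the CD-Tree heuristic. With only the size constraint, the problem is microaggregation [8]. Neither paper analyzes the optimum under a variance constraint on random data. We describe a cluster by its size, linear sum and squared sum, as in BIRCH [17] and the CD-Tree.

**Large Samples and the Number of Clusters.** Pollard [13] proved consistency of $k$-means for a given $k$. There the limiting clusters are regions of space. Soft assignments of high entropy at a given distortion are familiar from rate-distortion theory [6] and deterministic annealing [14], and Still and Bialek [15] use an information criterion to select the number of clusters. In those works entropy is part of the objective. The CDC objective contains no entropy term.

**Random Number Partitioning.** Karmarkar et al. [11] used the second moment method to show that $n$ random reals can be split into two parts whose sums differ by $2^{-n+o(n)}$. Borgs et al. [3] located the corresponding phase transition for integers. For $k$ parts, Bauke et al. [1] derived the exponent $(\ln k)/(k-1)$ by methods of statistical physics, and Bovier and Kurkova [4] gave a rigorous analysis for parts of equal size. Vector versions appear in [5, 16].

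These are the closest results to ours, and our counting heuristic comes from this literature. They concern linear targets and a given number of parts. In CDC the targets are nonlinear, the eligible partitions depend on the geometry of the data, and the number of parts is free. Our conditions on subfamilies of clusters resemble those of the multivariate covering lemma [9].

**Random Subset Sums.** Lueker [12] showed that random subset sums approximate all targets in an interval with exponential precision. A simpler proof is given in [7], and a multidimensional version in [2]. Lemma 4.4 adapts the volume-growth argument of [7, 12] to an arbitrary, distant target set.

## 3. PROBLEM DEFINITION AND ENTROPY ANALYSIS

### 3.1 The CDC Problem on a Random Sample

Let $\nu$ be a distribution on $\mathbb R^d$ with bounded density and bounded support, and let $X,X_1,X_2,\dots$ be independent samples from it. Variance always means the mean squared distance to the mean. Let $\sigma^2$ be the variance of $\nu$, and fix $0<V<\sigma^2$. After rescaling the points and $V$, we assume that $\nu$ is supported in the unit ball. We identify a cluster with its set of indices.

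**Definition 1. (CDC [10])** The *excess* of a cluster $C$ with mean $\mu_C$ is
$$\operatorname{ex}(C)=\sum_{i\in C}|X_i-\mu_C|^2-V|C|.$$
A partition $(C_1,\dots,C_k)$ of $X_1,\dots,X_n$ is *feasible* if $|C_j|\ge Sig$ and $\operatorname{ex}(C_j)\ge0$ for all $j$. Its cost is $nV+\sum_j\operatorname{ex}(C_j)$. Let $W_n(k)$ be the least total excess of a feasible partition into $k$ clusters, or $\infty$ if there is none. Let $W_n=\min_kW_n(k)$.

Put $\phi(x)=(x,|x|^2)\in\mathbb R^{d+1}$ and $\phi(C)=\sum_{i\in C}\phi(X_i)$. Then
$$\operatorname{ex}(C)=F_{|C|}(\phi(C)),\qquad\text{where}\quad F_m(S,T)=T-|S|^2/m-Vm.$$

**Definition 2. (Rule)** A *rule* with $k$ labels is a measurable map $Q=(Q_1,\dots,Q_k)$ from the unit ball to probability vectors, with positive masses $p_j=\int Q_j\,d\nu$. It gives $X$ the label $Y=j$ with probability $Q_j(X)$. Write
$$v_j=\int\phi\,Q_j\,d\nu,\qquad \mu_j=E[X\mid Y=j],\qquad \operatorname{ex}_j(Q)=F_{p_j}(v_j).$$
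The rule is *tight* if all $\operatorname{ex}_j(Q)$ are zero, that is, if $X$ has variance $V$ given each label.

A sequence of partitions into $k$ clusters *converges to* $Q$ if, for each $j$, the measure with mass $1/n$ at each point of $C_j$ converges weakly to $Q_j\nu$.

**Definition 3. (Entropy per cluster)** Let $\eta(u)=-u\ln u$. For $J\subseteq[k]=\{1,\dots,k\}$, put
$$H_J(Q)=\int\Big[\sum_{j\in J}\eta(Q_j)+\eta\Big(1-\sum_{j\in J}Q_j\Big)\Big]d\nu,\qquad h(Q)=\min_{J\ne\emptyset}\frac{H_J(Q)}{|J|}.$$
Let $\theta_k$ be the supremum of $h(Q)$ over tight rules with $k$ labels, or $0$ if there is none. Put
$$\theta=\sup_k\theta_k,\qquad \mathcal K=\{k:\theta_k=\theta\}.$$

Thus $H_J$ is the conditional entropy of $Y$ given $X$ after the labels outside $J$ are merged. The function $h$ is continuous under uniform convergence of rules, and
$$\min_j\int\eta(Q_j)\,d\nu\ \le\ h(Q)\ \le\ \frac{H(Y\mid X)}{k}\ \le\ \frac{\ln k}{k}.\tag{1}$$

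**Theorem 3.1.** *Let $\nu$ have bounded density and bounded support, let $0<V<\sigma^2$, and let $Sig=o(n)$. Then $\theta>0$, the set $\mathcal K$ is finite and nonempty, and the following hold almost surely.*

*(a) $W_n=e^{-(\theta+o(1))n}$.*

*(b) $W_n(k)=e^{-(\theta_k+o(1))n}$ for every fixed $k$ with $\theta_k>0$.*

*(c) For all large $n$, the number of clusters of every optimal partition belongs to $\mathcal K$.*

*(d) Every sequence of optimal partitions with $n\to\infty$ has a subsequence that converges to a tight rule $Q$ with $h(Q)=\theta$.*

**Remark.** In (d) we have $H_{\{j\}}(Q)>0$ for every $j$, so $0<Q_j<1$ on a set of positive probability. Hence no optimal cluster converges to a region of space. Each is interleaved with others.

We prove the first assertion now and complete the proof in Section 4.4.

**Lemma 3.2.** *We have $\theta_k>0$ for all large $k$. Consequently $\theta>0$, and $\mathcal K$ is finite and nonempty.*

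*Proof.* Partition the ball into finitely many cells of diameter less than $\sqrt V$, and ignore null cells. Let $\nu_A$ be $\nu$ conditioned on the cell $A$. The variance of the mixture $\sum_Ab_A\nu_A$ is a continuous concave function of the probability vector $b$. So the vectors giving variance at least $V$ form a compact convex set. This set contains $(\nu(A))_A$, and it contains no vertex of the simplex.

A point of the set with variance above $V$ is therefore the midpoint of a short segment within the set. Hence all extreme points give variance exactly $V$. Write $(\nu(A))_A=\sum_jp_jb^{(j)}$ as a finite convex combination of extreme points, with all $p_j>0$. Setting $Q_j=p_jb^{(j)}_A/\nu(A)$ on $A$ gives a tight rule.

Now split each label into two or more equal copies. The rule stays tight, and all its coordinates are at most $1/2$, so $h>0$ by (1). Every large number of labels can be obtained in this way. Finally, $\theta_k\to0$ by (1). □

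### 3.2 Entropy Analysis

We first bound the probability that a fixed cluster has small excess.

**Lemma 3.3.** *Consider independent points in the unit ball whose densities are at most $M$. The sum of $\phi$ over three of them has a density bounded in terms of $M$ and $d$. For any nonempty set $C$ of them and $0<\delta\le1$,*
$$\Pr[0\le\operatorname{ex}(C)\le\delta]\le c(M,d,V)\,\delta.$$

*Proof.* Let $(S,T)$ be the sum for three points. An orthogonal change of variables takes the points to $(S/\sqrt3,u)$ with $u\in\mathbb R^{2d}$, and then $T=|S|^2/3+|u|^2$. The new variables have bounded joint density, and $|u|^2\le3$. The volume of $\{u:|u|^2\le r\}$ is a constant times $r^d$, which has bounded derivative on $[0,3]$. So $(S,T)$ has bounded density.

If $|C|\ge3$, fix all points but three. For each $S$ in the ball of radius 3, the event confines $T$ to an interval of length $\delta$. If $|C|=2$, the squared distance between the two points must lie in $[4V,4V+2\delta]$, which describes a shell of volume $O(\delta)$. If $|C|=1$, the excess is negative. □

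We use the standard estimate [6, Theorem 11.1.3] that, for fixed $r$,
$$(m+1)^{-r}\,e^{m\sum_j\eta(m_j/m)}\ \le\ \binom{m}{m_1,\dots,m_r}\ \le\ e^{m\sum_j\eta(m_j/m)}.\tag{2}$$

**Theorem 3.4.** *Almost surely, the following holds for every rational $t>0$. Any sequence of feasible partitions with total excess at most $e^{-tn}$, given for infinitely many $n$, has a subsequence converging to a tight rule $Q$ with $h(Q)\ge t$.*

*Proof.* Call a nonempty set *sharp* if its excess lies in $[0,e^{-tn}]$. All clusters of the given partitions are sharp.

Choose $\alpha>0$ so that, for large $n$, at most $e^{tn/2}$ sets have size at most $\alpha n$. By Lemma 3.3 and the Borel–Cantelli lemma, eventually none of these sets is sharp. So the partitions eventually have at most $1/\alpha$ clusters, each of size more than $\alpha n$.

Next fix a dyadic grid, an integer $r\ge1$ and a rational $t'<t$. Condition on the cell containing each point. The points remain independent, with densities bounded by a constant that depends on the grid. Let $n_A$ be the number of points in the cell $A$. For disjoint sets $C_1,\dots,C_r$, let $C_0$ be the set of remaining points, and define
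$$\widehat H(C_1,\dots,C_r)=\sum_{A:\,n_A>0}\frac{n_A}{n}\sum_{j=0}^r\eta\Big(\frac{|C_j\cap A|}{n_A}\Big).$$

There are polynomially many arrays $(|C_j\cap A|)_{j,A}$. By (2), at most $n^{O(1)}e^{rt'n}$ tuples have $\widehat H\le rt'$. Disjoint sets have independent excesses, so a given tuple consists of sharp sets with probability $O(e^{-rtn})$. The resulting union bound is summable in $n$. Thus, almost surely, for all large $n$,
$$\widehat H>rt'\quad\text{for every $r$-tuple of disjoint sharp sets.}\tag{3}$$
There are only countably many choices of $t$, $t'$, $r$ and the grid, so this holds for all of them at once.

Almost surely the empirical distribution converges weakly to $\nu$. Pass to a subsequence on which the number of clusters is constant and the measure of each cluster converges. The limits sum to $\nu$ and have mass at least $\alpha$, so they equal $Q_j\nu$ for a rule $Q$. Since $\phi$ is continuous, $\operatorname{ex}_j(Q)=\lim\operatorname{ex}(C_j)/n=0$.

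Let $\overline Q$ be the $\nu$-average of $Q$ on each grid cell. Cell boundaries are null, so $\widehat H((C_j)_{j\in J})\to H_J(\overline Q)$. By (3), $H_J(\overline Q)\ge|J|t$. As the grid is refined, $\overline Q\to Q$ almost everywhere with respect to $\nu$, by martingale convergence. Bounded convergence gives $H_J(Q)\ge|J|t$. □

## 4. CONSTRUCTION

In this section we show that the entropy conditions are also sufficient.

**Theorem 4.1.** *Let $0<t<\theta_k$. With probability $1-e^{-\Omega(n)}$, the sample has a partition into $k$ clusters, each of size $\Omega(n)$ and with excess in $[0,e^{-tn}]$.*

Most points are used to generate exponentially many candidate partitions. A second moment argument shows that the set of corrections that would make some candidate succeed is not too small. A small reserve of points then produces such a correction. We begin by removing degeneracies from the rule.

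### 4.1 Regular Rules

Let $\lambda$ be a nonzero, finite, absolutely continuous measure on the unit ball. The functions $1,x_1,\dots,x_d,|x|^2$ are linearly independent in $L^2(\lambda)$. Inverting their Gram matrix gives a linear map $v\mapsto g_v$ from $\mathbb R^{d+1}$ to their span such that
$$\int g_v\,d\lambda=0,\qquad\int\phi\,g_v\,d\lambda=v,\qquad \sup_{|x|\le1}|g_v(x)|=O(|v|).\tag{4}$$

Say that distinct labels $i$ and $j$ *overlap* if $\int\min(Q_i,Q_j)\,d\nu>0$.

**Lemma 4.2.** *Let $Q$ be a rule in which every label overlaps another. There are $c,\varepsilon_0>0$, depending only on $\nu$ and $Q$, with the following property. Suppose that a rule $Q^\circ\ge Q/2$ has the same masses as $Q$, and that $0\le\operatorname{ex}_j(Q^\circ)\le\varepsilon\le\varepsilon_0$ for all $j$. Then there is a tight rule $Q^*$ with $|Q_j^*-Q_j^\circ|\le c\sqrt\varepsilon\,Q_j$ for all $j$.*

*Proof.* Starting from $Q^\circ$, we remove the excesses one label at a time. For the label $j$, choose $i$ overlapping $j$ in $Q$, and apply (4) with $\lambda=\min(Q_i,Q_j)\nu$. Let $\mu_i,\mu_j$ be the current means. Choose a unit vector $u$ with $\langle\mu_i-\mu_j,u\rangle\le0$. For $s\ge0$, put
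$$v=\big(su,\ 2s\langle\mu_i,u\rangle-s^2/p_i\big).$$
Subtract $g_v\min(Q_i,Q_j)$ from coordinate $i$ and add it to coordinate $j$.

The masses do not change. Substitution into $F$ shows that $\operatorname{ex}_i$ does not change either, while $\operatorname{ex}_j$ changes by
$$2s\langle\mu_i-\mu_j,u\rangle-s^2(1/p_i+1/p_j)\le-s^2.$$
So some $s\in[0,\sqrt\varepsilon]$ makes $\operatorname{ex}_j$ zero. The two coordinates change by $O(\sqrt\varepsilon)\min(Q_i,Q_j)$. If $\varepsilon_0$ is small, all coordinates stay nonnegative throughout the $k$ steps. □

Call a tight rule *regular* if its coordinates are bounded below by a positive constant and its means $\mu_j$ are distinct.

**Lemma 4.3.** *If $0<t<\theta_k$, there is a regular rule with $k$ labels and $h>t$.*

*Proof.* Take a tight rule $Q$ with $h(Q)>t$. Every label overlaps another, because $H_{\{j\}}(Q)>0$. Put $Q_j^\circ=(1-\varepsilon)Q_j+\varepsilon p_j$. By concavity, each label now has variance at least $(1-\varepsilon)V+\varepsilon\sigma^2$. Hence $0\le\operatorname{ex}_j(Q^\circ)=O(\varepsilon)$. For small $\varepsilon$, Lemma 4.2 gives a tight rule whose $j$th coordinate is at least $\varepsilon p_j$, and which is uniformly as close to $Q$ as we wish. Rename this rule $Q$.

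Tightness gives $v_j=p_j(\mu_j,V+|\mu_j|^2)$, as well as
$$\sum_jp_j\mu_j=EX,\qquad\sum_jp_j|\mu_j-EX|^2=\sigma^2-V>0.$$
There are distinct points $\mu'_j$, arbitrarily close to the $\mu_j$, that satisfy the same two identities. To find them, perturb the $\mu_j$ to distinct points, and then apply a common translation and dilation.

Put $v'_j=p_j(\mu'_j,V+|\mu'_j|^2)$, so that $\sum_jv'_j=\sum_jv_j$. Apply (4) with $\lambda=\nu$, and replace $Q_j$ by $Q_j+g_{v'_j-v_j}$. By linearity the coordinates still sum to one. For a small enough perturbation, the new rule is regular and has $h>t$. □

### 4.2 Hitting a Small Set

The next lemma describes what the reserve can do. We write $|G|$ for the volume of a set $G$.

**Lemma 4.4.** *Let $w_1,w_2,\dots$ be independent and identically distributed in $\mathbb R^\ell$, with a density bounded below by a positive constant near the origin. There are $a>0$ and a cube $\Gamma$ centered at the origin such that the following holds for all large $N$. Let $G$ be a measurable subset of the ball of radius $aN$ about the origin, with $|G|\ge e^{-aN}$. If $y$ is uniform in $\Gamma$ and independent of the $w_i$, then*
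$$\Pr\Big[y+\sum_{i\in I}w_i\notin G\text{ for all }I\subseteq[N]\Big]\le e^{-aN}.$$

*Proof.* Tile space by translates of a small cube $\Gamma$, and measure volume in units of $|\Gamma|$. If $\Gamma$ is small enough, there is $\kappa\in(0,1]$ such that the density of $w_i$ is at least $\kappa$ at every difference of two points in equal or adjacent cubes.

Let $A$ and $B$ be sets of positive volume in equal or adjacent cubes, with $\max(|A|,|B|)\ge1/2$. The volume of $(A-w_i)\cap B$ has expectation at least $\kappa|A||B|$. It never exceeds $\min(|A|,|B|)\le2|A||B|$. Hence
$$\Pr\Big[|(A-w_i)\cap B|\ge\frac\kappa2|A||B|\Big]\ge\frac\kappa4.\tag{5}$$
This also holds trivially if one of the sets is null.

Put $G_0=G$ and $G_i=G_{i-1}\cup(G_{i-1}-w_i)$. We must bound $E|\Gamma\setminus G_N|$. At step $i$ we choose $A$ and $B$ from the past, and call the step a *success* if the event in (5) occurs. Below, the constants in $O(aN)$ do not depend on $a$.

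For large $N$, some cube meets $G$ in volume at least $e^{-2aN}$. Join it to $\Gamma$ by a path of $O(aN)$ adjacent cubes. In the first phase, $A$ is the part of $G_{i-1}$ in the current cube and $B$ is the next cube. We advance after each success. After $O(aN)$ successes we have $|G_i\cap\Gamma|\ge e^{-O(aN)}$.

In the second phase, $A=G_{i-1}\cap\Gamma$ and $B=\Gamma\setminus A$. A success raises $x=|A|$ to at least $x+\frac\kappa2x(1-x)$. This multiplies $x/(1-x)$ by at least $1+\kappa/2$. After $O(aN)$ further successes, $1-x\le e^{-2aN}$.

Choose $a\le\kappa/64$ so small that $\kappa N/8$ successes suffice for both phases. The number of successes dominates a binomial variable with parameters $N$ and $\kappa/4$. By Chernoff's bound,
$$E|\Gamma\setminus G_N|\le e^{-\kappa N/32}+e^{-2aN}\le e^{-aN}.\qquad\square$$

### 4.3 Proof of Theorem 4.1

Put $\delta=e^{-tn}$. By Lemma 4.3, fix a regular rule $Q$ with $k$ labels and $h(Q)>t$. Necessarily $k\ge2$.

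**Step 1. Dividing the sample.** Let $r_j=1/(2k-2)$ for $j<k$, and let $r_k=1/2$. Fix $\gamma>0$ so small that
$$R=\frac{Q-\gamma r}{1-\gamma}$$
is a rule with coordinates bounded away from zero and with $(1-\gamma)h(R)>t$. Divide the indices in advance into three groups.

- There are $3k$ *final points*, three for each cluster.
- There are $N=\lfloor\gamma n/(6k-6)\rfloor$ *switches*. For each $j<k$, a switch has one triple of points in cluster $j$ and a partner triple in cluster $k$. So a fraction $r_j$ of its points is in cluster $j$. *Flipping* the switch exchanges every triple with its partner.
- The remaining $n'=(1-\gamma)n+O(1)$ points are the *main points*.

The *state* of an assignment of points to clusters is $(\phi(C_1),\dots,\phi(C_k))$. Flipping switch $i$ preserves all cluster sizes. It adds to the state a vector $w_i$ in the subspace
$$L=\Big\{y\in(\mathbb R^{d+1})^k:\ \sum_jy_j=0\Big\}.$$

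The first $k-1$ blocks of $w_i$ are independent. By Lemma 3.3, each is a difference of two independent vectors with a common bounded density $f$. Such a difference has density $x\mapsto\int f(x+x')f(x')\,dx'$, which is continuous and is positive at zero. Thus Lemma 4.4 applies in $L$. Let $a$ and $\Gamma\subset L$ be as in that lemma.

**Step 2. Labeling the main points.** Let $\beta>0$ be a sufficiently small constant, chosen after $Q$, $\gamma$ and $a$, and let $n$ be large in terms of $\beta$. The constants in $O(\beta)$ and $O(\beta n)$ will not depend on $\beta$. Other constants may.

Partition the ball into finitely many cells of diameter at most $\beta$, ignoring null cells. With probability $1-e^{-\Omega(n)}$, the number $n_A$ of main points in each cell $A$ lies between $(1-\beta)n'\nu(A)$ and $(1+\beta)n'\nu(A)$. From now on, condition on any such allocation of the main points to cells. The points remain independent, with bounded densities.

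Let $R_j(A)$ be the $\nu$-average of $R_j$ over $A$. Choose nonnegative integers $n_{A,j}$, within one of $n_AR_j(A)$, with $\sum_jn_{A,j}=n_A$. Let $\mathcal S$ be the set of labelings of the main points with these counts. It does not depend on the positions of the points within their cells.

For $J\subseteq[k]$, let $M_J$ be the number of different tuples $(C_j)_{j\in J}$ that occur in $\mathcal S$. By symmetry, each occurs in exactly $|\mathcal S|/M_J$ labelings. We have $M_\emptyset=1$. For nonempty $J$, (2) and the concavity of entropy give
$$\ln M_J\ge(1-\beta)n'H_J(R)-O(\ln n).$$
Since $(1-\gamma)h(R)>t$ and $\beta$ is small,
$$M_J\ge\delta^{-|J|}\qquad\text{for all }J\subseteq[k].\tag{6}$$

The full cluster sizes $m_j$, including switch points and final points, are now fixed. Let $\Phi(\omega)$ be the state of the main points under $\omega\in\mathcal S$. Define $\bar z$ by $\bar z_j=\gamma nr_j\int\phi\,d\nu$. Recall that $Q=(1-\gamma)R+\gamma r$ and that $\phi$ is Lipschitz on the ball. Hence, for every $\omega\in\mathcal S$, all positions of the main points in their cells, and every $z$ with $|z-\bar z|\le2\beta n$,
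$$m_j=np_j+O(\beta n),\qquad\Phi_j(\omega)+z_j=nv_j+O(\beta n).\tag{7}$$

Our target is the set of states
$$\mathcal T=\{x:\ 0\le F_{m_j}(x_j)\le\delta\text{ for all }j\}.$$
Fix a deterministic $z$ with $|z-\bar z|\le2\beta n$. For a constant $\Lambda$ independent of $\beta$, to be chosen in Step 3, define the set of successful corrections
$$G_\omega=\{y\in L:\ |y|\le\Lambda\beta n,\ \ \Phi(\omega)+z+y\in\mathcal T\}.$$

**Step 3. Every $G_\omega$ has volume $\Omega(\delta^k)$ in $L$.** Write $\Phi_j(\omega)+z_j=(S_j,T_j)$ and $y_j=(s_j,\tau_j)$. By (7) and tightness,
$$F_{m_j}(S_j,T_j)=O(\beta n),\qquad S_j/m_j=\mu_j+O(\beta).$$
Let $\Delta=|\mu_1-\mu_2|>0$ and $u=(\mu_1-\mu_2)/\Delta$. Decompose
$$(s_1,\dots,s_k)=s^\circ+\xi\,(u,-u,0,\dots,0),$$
with $s^\circ$ orthogonal to $(u,-u,0,\dots,0)$. Then $s^\circ,\xi,\tau_1,\dots,\tau_{k-1}$ are linear coordinates on $L$.

Fix $s^\circ$ with $|s^\circ|\le1$. The total excess
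$$\Psi(\xi)=\sum_jF_{m_j}(S_j+s_j,T_j+\tau_j)$$
does not depend on the $\tau_j$, since they sum to zero. We have $|\Psi(0)|\le c_1\beta n$, with $c_1$ independent of $\beta$. For $|\xi|\le2c_1\beta n/\Delta$,
$$\Psi'(\xi)=-2\Big\langle u,\frac{S_1+s_1}{m_1}-\frac{S_2+s_2}{m_2}\Big\rangle=-2\Delta+O(\beta)\in[-3\Delta,-\Delta].$$
So this range contains an interval of length at least $\delta/(6\Delta)$ on which $\Psi\in[\delta/2,\delta]$.

For each $\xi$ in this interval and each $j<k$, an interval of values $\tau_j$ of length $\delta/(2k)$ puts the $j$th excess in $[0,\delta/(2k)]$. The last excess then lies in $[0,\delta]$. All the vectors $y$ obtained have norm $O(\beta n)$, and we choose $\Lambda$ to cover them. Integrating over $s^\circ$ proves the claim.

**Step 4. The sets $G_\omega$ overlap little.** We claim that, for every fixed $y\in L$ with $|y|\le\Lambda\beta n$,
$$\sum_{\omega,\omega'\in\mathcal S}\Pr[y\in G_\omega\cap G_{\omega'}]\le n^{O(1)}|\mathcal S|^2\delta^{2k}.\tag{8}$$

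Let $C_j$ and $C'_j$ be the classes of main points under $\omega$ and $\omega'$, and put
$$J=\{j:\ |C'_j\setminus C_j|\le2(k-1)\}.$$
The event $y\in G_\omega\cap G_{\omega'}$ imposes one condition for each $C_j$ and one for each $C'_j$. Discard the conditions for $C'_j$ with $j\in J$. We show that the remaining $2k-|J|$ conditions hold with probability $O(\delta^{2k-|J|})$.

Suppose that $C_i\cap C'_j$ contains three points. Let $(S,T)$ be their $\phi$-sum, and fix all other points. The three points affect only the conditions for $C_i$ and $C'_j$. Each of the two excesses is $T$ plus a function of $S$. By Lemma 3.3, either condition alone has probability $O(\delta)$.

If $i\ne j$, the two conditions together have probability $O(\delta^2)$. Indeed, the difference of the two excesses depends only on $S$. By (7), its gradient is $2(\mu_j-\mu_i)+O(\beta)$ throughout the ball $|S|\le3$. Its derivative in the direction of $\mu_j-\mu_i$ is therefore bounded away from zero. So the difference lies in $[-\delta,\delta]$ only for $S$ in a set of volume $O(\delta)$. For each such $S$, the value $T$ is confined to an interval of length $\delta$.

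Now go through the pairs $i\ne j$ with $|C_i\cap C'_j|\ge3$, in any order. For each pair, integrate over its triple and remove whichever of its two conditions remain. Every removed condition contributes a factor $O(\delta)$, and the conditions left do not depend on that triple.

This removes both conditions for every $j\notin J$. For such $j$ we have $|C_j\setminus C'_j|=|C'_j\setminus C_j|>2(k-1)$, so each of $C_j$ and $C'_j$ shares three points with a class of the other labeling that has a different index. Any condition still left belongs to some $C_j$ with $j\in J$. Remove it using three points of $C_j\cap C'_j$, which exist because $|C_j|=\Omega(n)$. This proves the bound $O(\delta^{2k-|J|})$.

Given $\omega$ and $J$, there are only $n^{O(1)}$ possibilities for $(C'_j)_{j\in J}$. By (6), there are at most $n^{O(1)}|\mathcal S|\delta^{|J|}$ possibilities for $\omega'$. Summing over $\omega$ and $J$ proves (8).

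**Step 5. Using the reserve.** Let $Z(y)$ be the number of $\omega$ with $y\in G_\omega$, and let $G=\bigcup_\omega G_\omega$. Step 3 gives $\int_LZ=\Omega(|\mathcal S|\delta^k)$. Integrating (8) over a ball of polynomial volume gives $E\int_LZ^2\le n^{O(1)}|\mathcal S|^2\delta^{2k}$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-e^{-\beta n}$,
$$|G|\ \ge\ \frac{\big(\int_LZ\big)^2}{\int_LZ^2}\ \ge\ e^{-2\beta n}.$$
Since $\beta$ is small, $\max(2,\Lambda)\beta n\le aN$. The set $G$ is independent of the switches, so Lemma 4.4 applies to it whenever this volume bound holds.

Define the random set of failing offsets
$$U=\Big\{x\in(\mathbb R^{d+1})^k:\ \Phi(\omega)+x+\sum_{i\in I}w_i\notin\mathcal T\ \text{ for all }\omega\in\mathcal S,\ I\subseteq[N]\Big\}.$$
We have shown that, for $y$ uniform in $\Gamma$ and every fixed $z$ with $|z-\bar z|\le2\beta n$,
$$\Pr[z+y\in U]\le e^{-\beta n}+e^{-aN}.$$
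Let $D$ be the ball of radius $\beta n$ about $\bar z$ in the full state space. For every $y\in\Gamma$, the set $D-y$ lies within the allowed range of $z$. Integrating over that range gives
$$E|U\cap D|\le n^{O(1)}\big(e^{-\beta n}+e^{-aN}\big)=e^{-\Omega(n)}.$$

Finally, let $\zeta$ be the actual state of the unflipped switches together with the final points. Its expectation is $\bar z+O(1)$, so $\Pr[\zeta\notin D]=e^{-\Omega(n)}$ by Hoeffding's inequality. Condition on everything except the final points. This determines $U$. By Lemma 3.3, $\zeta$ still has a density bounded by a constant. Therefore
$$\Pr[\zeta\in U\cap D]=O(E|U\cap D|)=e^{-\Omega(n)}.$$

So $\zeta\notin U$ with probability $1-e^{-\Omega(n)}$. In that case, some labeling and some set of flips give a partition of the whole sample whose state lies in $\mathcal T$. Its cluster sizes are $\Omega(n)$ by (7). □

### 4.4 Proof of Theorem 3.1

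The partitions of Theorem 4.1 satisfy the size constraint for large $n$, since $Sig=o(n)$. By Borel–Cantelli, almost surely, for every $k$ and every rational $0<t<\theta_k$, we eventually have $W_n(k)\le ke^{-tn}$. Theorem 3.4 shows that eventually $W_n(k)>e^{-tn}$ for each rational $t>\theta_k$, and $W_n>e^{-tn}$ for each rational $t>\theta$. This proves (a) and (b).

Since $\theta_k\to0$, there is a rational $t$ with $\sup_{k\notin\mathcal K}\theta_k<t<\theta$. Optimal partitions eventually have total excess at most $e^{-tn}$. If their number of clusters were outside $\mathcal K$ for infinitely many $n$, Theorem 3.4 would give some $k\notin\mathcal K$ with $\theta_k\ge t$. This proves (c).

For (d), Theorem 3.4 gives a subsequence converging to a tight rule $Q$. Applying it again to this subsequence, for each rational $0<t<\theta$, gives $h(Q)\ge\theta$. □

## 5. EVALUATION

### 5.1 Three Clusters

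**Theorem 5.1.** *For every $\nu$ with bounded density and bounded support, there is $V_0<\sigma^2$ such that $\mathcal K=\{3\}$ for all $V\in(V_0,\sigma^2)$. Thus, for each such $V$ and $Sig=o(n)$, almost surely every optimal partition has exactly three clusters once $n$ is large. Moreover, $\theta\to(\ln3)/3$ as $V\uparrow\sigma^2$.*

*Proof.* The constant rule $Q=(\frac13,\frac13,\frac13)$ has $\operatorname{ex}_j(Q)=(\sigma^2-V)/3$, and $h(Q)=(\ln3)/3$ by (1). Apply Lemma 4.2 with $Q^\circ=Q$. Its constants do not depend on $V$, so there is a tight rule within $O(\sqrt{\sigma^2-V})$ of $Q$. Hence $\theta_3\to(\ln3)/3$. For every $k\ne3$, (1) gives
$$\theta_k\le\frac{\ln k}{k}\le\frac{\ln2}{2}<\frac{\ln3}{3}.\qquad\square$$

The conclusion holds even if $\nu$ consists of two, or of ten, well-separated groups.

### 5.2 Uniformly Deployed Sensors

**Theorem 5.2.** *Let $\nu$ be uniform on the unit square, so that $\sigma^2=1/6$.*

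*(a) If $11/72\le V<1/6$, then $\mathcal K=\{3\}$.*

*(b) As $V\to0$, we have $(2\ln3-o(1))V\le\theta\le\pi V$. For all sufficiently small $V$, every $k\in\mathcal K$ satisfies $1/(6V)<k<1/V$.*

*Proof.* (a) Center the square at the origin, and put $\rho=1-6V\in(0,1/12]$. Take vectors $a_1,a_2,a_3$ at mutual angles of $120^\circ$, with $|a_j|^2=24\rho$. Put $u_j(x)=\langle a_j,x\rangle$ and $Q_j=(1+u_j)/3$. This is a rule, since $|u_j|\le\sqrt{12\rho}\le1$.

By central symmetry, $p_j=1/3$, $\mu_j=a_j/12$ and $E[|X|^2\mid Y=j]=1/6$. So each label has variance $1/6-\rho/6=V$, and the rule is tight.

The function $(1+u)\ln(1+u)+(1-u)\ln(1-u)$ is a power series in $u^2$ with nonnegative coefficients and no constant term. It is therefore at most $(2\ln2)u^2$ on $[-1,1]$. The variable $u_j(X)$ is symmetric and has second moment $2\rho$. Hence
$$\int\eta(Q_j)\,d\nu=\frac{\ln3-E[(1+u_j)\ln(1+u_j)]}{3}\ge\frac{\ln3-2\rho\ln2}{3}.\tag{9}$$
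By (1), this is a lower bound on $\theta_3$.

Now take any tight rule with $k$ labels, and let $\nu_j$ be the law of $X$ given $Y=j$. For $b\in\mathbb R^2$, the inequality $\sinh(s)/s\le e^{s^2/6}$ gives $\ln Ee^{\langle b,X\rangle}\le|b|^2/24$. The variational inequality for relative entropy then gives
$$\mathrm{KL}(\nu_j\,\|\,\nu)\ge\sup_b\big(\langle b,\mu_j\rangle-|b|^2/24\big)=6|\mu_j|^2.$$
So the mutual information satisfies $I(X;Y)\ge6\sum_jp_j|\mu_j|^2=6(\sigma^2-V)=\rho$. Since $H(Y\mid X)\le\ln k-I(X;Y)$, we get $\theta_k\le(\ln k-\rho)/k$ for $k\ge2$. Also $\theta_1=0$. For every $k\ne3$, it follows that $\theta_k\le(\ln4-\rho)/4$.

The bound (9) exceeds this value by
$$\frac{\ln(81/64)-(8\ln2-3)\rho}{12}.$$
This is positive, since $\ln(81/64)>0.235$ and $(8\ln2-3)/12<0.213$.

(b) Let $m$ be the largest integer with $6Vm^2<1$. Cut the square into $m^2$ equal squares. In each, use a scaled copy of the three-label rule above, with $\rho=1-6Vm^2$. This $\rho$ tends to zero with $V$. The result is a tight rule, and (1) and (9) give
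$$\theta\ge\frac{\ln3-2\rho\ln2}{3m^2}=(2\ln3-o(1))V.$$

A planar distribution of variance $V$ has differential entropy at most $\ln(\pi eV)$, the value for an isotropic Gaussian [6]. The differential entropy of $\nu$ is zero. So every tight rule has $I(X;Y)\ge-\ln(\pi eV)$. For $k\in\mathcal K$ and $x=kV$, we obtain
$$2\ln3-o(1)\ \le\ \frac\theta V\ \le\ \frac{\ln(\pi ex)}{x}.$$
The right side increases up to $x=1/\pi$, where it equals $\pi$, and then decreases. It is below $2.15$ at both $x=1/6$ and $x=1$, whereas $2\ln3>2.19$. □

### 5.3 Dynamic Updates

The CD-Tree of [10] is designed to absorb new points by local changes. The exact optimum cannot be maintained by moving few points.

**Theorem 5.3.** *Under the assumptions of Theorem 3.1, choose for each $n$ an optimal partition of $X_1,\dots,X_n$ as a measurable function of these points. There is $\alpha>0$ such that, almost surely, the following holds for all large $n$. In every optimal partition of $X_1,\dots,X_{n+1}$, the cluster containing $X_{n+1}$ differs from each old cluster in more than $\alpha n$ points.*

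*Proof.* Condition on $X_1,\dots,X_n$. For small $\alpha$, at most $ne^{\theta n/8}$ sets $C\subseteq[n]$ differ from some old cluster in at most $\alpha n$ points. For each nonempty such $C$,
$$\operatorname{ex}(C\cup\{n+1\})=\operatorname{ex}(C)-V+\frac{|C|}{|C|+1}\,|X_{n+1}-\mu_C|^2.$$
Fix all coordinates of $X_{n+1}$ but one. The excess lies in $[0,\delta]$ only if the remaining coordinate lies in a set of length $O(\sqrt\delta)$.

Take $\delta=e^{-\theta n/2}$. The probability that this happens for any of the sets $C$ is $O(ne^{-\theta n/8})$, which is summable. By Theorem 3.1(a), every cluster of the new optimum eventually has excess in $[0,\delta]$. A singleton is infeasible, so the claim follows. □

## 6. CONCLUSION

On a large sample from a bounded density with bounded support, a fixed variance constraint confines the number of clusters to a finite set. This set is selected by the entropy available for matching each variance to its threshold, and it need not reflect the groups present in the data. By Lemma 3.2 and Theorem 3.1(b), every sufficiently large fixed number of clusters also achieves a cost exponentially close to the optimum. An application that wants spatially separated or stable clusters therefore has to ask for them separately.

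Several questions remain. First, when $\mathcal K$ has more than one element, we have not determined whether the number of clusters converges. Second, Theorem 5.2(b) leaves a constant factor open. Third, our construction proves existence only, and we do not know how small an excess can be reached in polynomial time. Finally, the results concern exact real data. It would be useful to know what replaces them when the coordinates are rounded to a fixed precision.
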